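\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}

\title{An Exact Inequality for the Inefficiency of Selfish Behavior\\ in SIR Contagion Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the non-atomic contagion game of Zhang and Kapoor, in which members of interacting populations choose precautions against an SIR epidemic. Their bounds on the price of anarchy require a contact matrix of rank one and grow exponentially with the reproduction number $R_0$. We allow any network and any policy interactions whose contact matrix has finite \emph{mixing index}. This index does not depend on the scale of the matrix. It equals $1$ for every symmetric positive semidefinite matrix, in particular when contacts arise from shared venues.

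We measure a player's loss by the logarithm of the ratio of her ideal utility to her actual utility. For each $\sigma\ge1$ we determine exactly which joint distributions of equilibrium loss and centrally planned loss occur in games of index at most $\sigma$. They are the finitely supported distributions that satisfy one explicit inequality. It follows that a linear inequality between population averages holds in all these games if it holds for at most two populations with two policies each.

For positive semidefinite contacts, the mean equilibrium loss $L$ and the optimal mean loss $L^*$ satisfy $L\le\frac43(L^*+1)$, and $L=O((L^*)^{1/3})$ as $L^*\to0$. Both bounds are uniform in $R_0$, the network and the initial infection, and among such bounds the factor $4/3$ and the exponent $1/3$ are optimal. For a single population with such contacts we also obtain a tight bicriteria theorem and, in the limit of a small initial infection, the exact price of anarchy for classical additive costs as a function of the equilibrium cost.
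\end{abstract}

\section{Introduction}

In this paper, we ask how much is lost when people choose their own precautions against a contagion. The setting is the contagion game of Zhang and Kapoor \cite{ZK}. Populations sit at the nodes of a network, and each individual selects a policy, such as masking or working from home. An SIR epidemic then runs its course. A policy is valued by its payoff and by the chance of escaping infection while following it.

Zhang and Kapoor bound the price of anarchy for total utility by $1.145\,e^{R_0}/R_0$ in one population. On a network their bound is $e^{\omega R_0}$, where $\omega$ measures the interaction between nodes. Both results assume uniform interaction, meaning that the contact matrix has rank one. A policy can then scale a person's contacts, but it cannot change whom she meets. This excludes choices between shifts, routes or meeting places, and it excludes most networks. Two questions remain. How inefficient are equilibria when interactions are general? Is there a guarantee that does not deteriorate with $R_0$ or with the size of the network?

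The main obstacle is that infection risk is defined only implicitly, by a nonlinear system that couples all groups. Near the epidemic threshold, a very small group can have a large effect on everyone else. We show that, for worst-case purposes, this system can be replaced by a single inequality. It relates three numbers attached to a player: her present exposure, her exposure if she alone follows the planner's advice, and her exposure if everybody follows it. We also prove the converse, that any numbers satisfying the inequality come from a contagion. Worst-case questions about networks thereby become questions about a few real variables.

The conflict between individual and collective interest in epidemics is classical. It appears in the vaccination games of Bauch, Galvani and Earn \cite{BGE,BE}, where a player adds the cost of a precaution to her risk of infection. Aspnes, Chang and Yampolskiy \cite{ACY} study an atomic inoculation game whose price of anarchy grows linearly with the number of nodes. The price of anarchy has also been studied for strategic link formation \cite{Xu}, for prophylaxis on networks \cite{BM}, and, by simulation, for mobility choices \cite{NCJ}. Wu \cite{Wu} analyzes a game in which players choose sites to minimize contacts, with no epidemic process in the payoff. We know of no earlier characterization of the kind given here.

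Our methods owe much to selfish routing. Roughgarden and Tardos \cite{RT} proved the factor $4/3$ for affine latencies, together with a bicriteria theorem. Chau and Sim \cite{CS} and Perakis \cite{Pe} treated non-separable costs, and the function $\rho$ of Theorem \ref{thm:ratio} already occurs in Perakis's bound for asymmetric affine costs. The smoothness argument, its extension to no-regret play, and the principle that very small instances are extremal come from Roughgarden \cite{R03,R15}. The results for affine costs do not apply to SIR final sizes, for which no purely multiplicative bound holds (Theorem \ref{thm:cube}).

Positive semidefinite contact matrices are already known to be special in optimal vaccination, where they make the effective reproduction number convex. See Delmas, Dronnier and Zitt \cite{DDZ}, who trace this fact to Cairns. Minimizing our mean loss is equivalent to maximizing Nash social welfare, whose scale invariance has been used to motivate it in price of anarchy analysis \cite{SNB}.

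\section{Models and Results: General Policy Interactions}

\subsection{Models}

There are finitely many nodes $v$, with population masses $m_v>0$ that sum to $1$. Node $v$ has a finite policy set $\mathcal P_v$. We treat these sets as disjoint and call their elements \emph{groups}. A \emph{profile} is a vector $\phi\ge0$ with $\sum_{i\in\mathcal P_v}\phi_i=m_v$ for every $v$. Given a non-negative matrix $\beta$ indexed by the groups and a removal rate $\gamma>0$, the contagion follows
\[
\dot S_i=-S_i\sum_j\beta_{ij}I_j,\qquad
\dot I_i=S_i\sum_j\beta_{ij}I_j-\gamma I_i,\qquad
\dot R_i=\gamma I_i .
\]
It starts from $S_i=(1-\epsilon)\phi_i$, $I_i=\epsilon\phi_i$, $R_i=0$, where $0<\epsilon<1$. We call $B=\beta/\gamma$ the \emph{contact matrix}. With one node this is Model A1 of \cite{ZK}. Their network Model B is the case in which $B$ is the Kronecker product of a network matrix and a policy matrix.

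The \emph{exposure} of group $i$ is $x_i(\phi)=\int_0^\infty\sum_j\beta_{ij}I_j$. It is defined even if the group is empty, and even if $\phi\ge0$ is not a profile. Put
\[
g_0(x)=1-e^{-x},\qquad g(x)=1-(1-\epsilon)e^{-x}=\epsilon+(1-\epsilon)g_0(x).
\]
A member of group $i$ is eventually infected with probability $g(x_i)$. We use the following standard form of the final size relation (cf.\ \cite{MSW}); a proof is in the appendix.

\begin{lemma}\label{lem:final}
For every $\phi\ge0$, the vector $x(\phi)$ is the unique non-negative solution of
\begin{equation}\label{eq:final}
x_i=\sum_jB_{ij}\,\phi_j\,g(x_j)\qquad\text{for all }i .
\end{equation}
\end{lemma}

\noindent{\bf The Mixing Index:}
Let $\widetilde B_{ij}=\sqrt{B_{ij}B_{ji}}$. The \emph{mixing index} $\sigma(B)$ is the least $\sigma\ge1$ such that
\begin{equation}\label{eq:index}
(u^TBy)^2\le\sigma^2\,(u^T\widetilde Bu)\,(y^TBy)\qquad\text{for all }u,y\ge0 ,
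\end{equation}
or $\infty$ if there is none. It is finite whenever $B$ has a positive diagonal. Scaling $B$ does not change it, so it does not depend on how transmissible the contagion is. Throughout, \emph{positive semidefinite} (PSD) includes symmetry.

\begin{lemma}\label{lem:index}
Let $P$ be a non-negative PSD matrix and $k\ge1$. If $P\le B\le kP$ entrywise, then $\sigma(B)\le k$.
\end{lemma}
\begin{proof}
Both $B$ and $\widetilde B$ dominate $P$. By the Cauchy--Schwarz inequality for $P$, for $u,y\ge0$,
\[
(u^TBy)^2\le k^2(u^TPy)^2\le k^2(u^TPu)(y^TPy)\le k^2(u^T\widetilde Bu)(y^TBy).\qedhere
\]
\end{proof}

The lemma covers the following models.
\begin{itemize}
\item {\bf Shared venues.} Policy $i$ takes part in venue $e$ with intensity $a_{ie}\ge0$, and $B_{ij}=\sum_ea_{ie}a_{je}$. We call this a \emph{venue matrix}. It is PSD, so its index is $1$. The uniform Models A2 and B3 of \cite{ZK} have one venue.
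\item {\bf Networks with local contact.} Let $B$ be the Kronecker product of a symmetric network matrix $\alpha$ and a PSD policy matrix. If $k\ge1$ and $\sum_{v'\ne v}\alpha_{vv'}\le k\alpha_{vv}$ for all $v$, then $\sigma(B)\le k$. Indeed, dividing the off-diagonal entries of $\alpha$ by $k$ makes it diagonally dominant.
\item {\bf Asymmetric protection.} If $B_{ij}=P_{ij}\pi_j$, with $P$ a venue matrix and infectivities $\pi_j\in[1,k]$, then $\sigma(B)\le k$.
\end{itemize}

\noindent{\bf Utilities and Losses:}
We use the homogeneous utilities of \cite{ZK}. Group $i$ has a payoff $p_i>0$ and utility $U_i=p_i\,(1-g(x_i))^d$, where $0<d\le1$. The \emph{ideal utility} at node $v$ is $U_v^*=(1-\epsilon)^d\max_{j\in\mathcal P_v}p_j$, which is the best payoff with no exposure. The \emph{loss} of $i\in\mathcal P_v$ is
\[
\ell_i(\phi)=\frac1d\ln\frac{U_v^*}{U_i}=c_i+x_i(\phi),
\qquad\text{where}\quad c_i=\frac1d\ln\frac{\max_{j\in\mathcal P_v}p_j}{p_i}.
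\]
The \emph{costs} $c_i$ can be any non-negative numbers, provided each node has a policy of cost $0$. A profile is a Nash \emph{equilibrium} if every occupied group has the highest utility at its node, or equivalently the least loss. We denote this least loss by $t_v$.

\medskip
\noindent{\bf Measuring Inefficiency:}
The \emph{mean loss} is $L(\phi)=\sum_i\phi_i\ell_i(\phi)$, and $L^*$ is its infimum over profiles. Thus $W(\phi)=e^{-dL(\phi)}$ is the geometric mean of the relative utilities $U_i/U_v^*$, that is, the Nash social welfare.

To cover other objectives as well, we compare outcomes player by player. Let $\phi$ be an equilibrium and let $\psi$ be any profile, which we call the \emph{plan}. Choose a group $i$ with probability $\psi_i$, let $v$ be its node, and set
\begin{equation}\label{eq:variables}
T=t_v,\qquad C=c_i,\qquad Z=x_i(\phi),\qquad Y=x_i(\psi),\qquad \Lambda=C+Y .
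\end{equation}
Then $T$ and $\Lambda$ are the losses of a random player in the equilibrium and under the plan. In particular, $\E T=L(\phi)$ and $\E\Lambda=L(\psi)$.

\subsection*{Results and Techniques:}
\begin{itemize}
\item For any contact matrix of finite index, the exposures of any two profiles obey one inequality ({\bf Theorem \ref{thm:exposure}}). The proof uses the final size relation of the plan as the weight in a Schur test.
\item For each $\epsilon$ and $\sigma$, we characterize the laws of $(T,\Lambda)$ that occur in games of index at most $\sigma$ ({\bf Theorem \ref{thm:main}}). This is the main result. It reduces every linear comparison of equilibrium and plan to games with at most two nodes and two policies per node ({\bf Theorem \ref{thm:dual}}).
\item For one population with PSD contacts, the price of anarchy for total utility is at most $e^{R_0}/R_0+e/2$, where $R_0=\max_{i,j}B_{ij}$ ({\bf Theorem \ref{thm:util}}). The total equilibrium loss is at most the optimal total loss of a population $(3+\sqrt5)/2$ times as large ({\bf Theorem \ref{thm:bicriteria}}). For additive costs we find the exact price of anarchy at each equilibrium cost, as $\epsilon\to0$ ({\bf Theorem \ref{thm:additive}}).
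\item On any network of index at most $\sigma$, equilibria satisfy $L\le\rho(\sigma)(L^*+1)$ with an optimal factor $\rho(\sigma)$, and $\rho(1)=4/3$ ({\bf Theorem \ref{thm:ratio}}). The bound extends to no-regret play. For PSD contacts, small losses obey a cube-root law whose exponent is attained as $\epsilon\to0$ ({\bf Theorem \ref{thm:cube}}).
\item Among network matrices with positive diagonal, only the PSD ones guarantee the factor $4/3$ ({\bf Theorem \ref{thm:psd}}). With two or more nodes, no guarantee independent of $R_0$ holds for the average of a sublinear function of the loss, or for mean relative utility ({\bf Theorem \ref{thm:log}}).
\end{itemize}
The characterization concerns the class of all games of a given index. A particular matrix may admit better bounds.

\section{An Exact Description of Inefficiency}

\subsection{The Exposure Inequality}

For $z,b\ge0$ define
\[
Q(z,b)=\frac{g(b)}{b}\,z^2\quad(b>0),\qquad Q(0,0)=0,\qquad Q(z,0)=\infty\quad(z>0).
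\]

\begin{theorem}\label{thm:exposure}
Suppose $\sigma(B)\le\sigma<\infty$. Let $\phi,\psi\ge0$ be arbitrary vectors, and put $x=x(\phi)$ and $b=x(\psi)$. Then
\[
\sum_{i:\,\psi_i>0}\psi_i\,Q(x_i,b_i)\;\le\;\sigma^2\sum_i\phi_i\,x_i\,g(x_i).
\]
\end{theorem}
\begin{proof}
Let $y_i=\phi_ig(x_i)$ and $w_i=\psi_ig(b_i)$ be the infected masses. By \eqref{eq:final}, $x=By$ and $b=Bw$. The right side of the claim is $\sigma^2y^TBy$.

If $\psi_i>0$ and $b_i=0$, then $w_i>0$, so $B_{ii}=0$. Taking $u$ to be the $i$th unit vector in \eqref{eq:index} gives $x_i=0$. Such groups contribute nothing to the left side.

Put $r_i=x_i/b_i$ if $b_i>0$, and $r_i=0$ otherwise. Let $u_i=w_ir_i$. The left side $K$ is finite and can be written in two ways:
\[
K=\sum_iw_ir_ix_i=u^TBy,\qquad K=\sum_iw_ir_i^2b_i .
\]
Since $\widetilde B_{ij}r_ir_j\le\frac12(B_{ij}r_i^2+B_{ji}r_j^2)$, we have
\[
u^T\widetilde Bu\le\sum_{i,j}w_iw_jB_{ij}r_i^2=\sum_iw_ir_i^2b_i=K .
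\]
Now \eqref{eq:index} gives $K^2\le\sigma^2K\,y^TBy$, and the claim follows.
\end{proof}

\subsection{Constructing a Contagion with Prescribed Exposures}

We next show that the epidemic imposes no other restriction on these exposures.

\begin{lemma}\label{lem:realize}
Let $1\le\sigma<\infty$. Suppose that the masses $m_v$ and numbers $a_v,z_v,b_v\ge0$ satisfy
\[
\sum_vm_vQ(z_v,b_v)\le\sigma^2A,\qquad\text{where}\quad A=\sum_vm_va_vg(a_v).
\]
Give each node $v$ two groups, $v0$ and $v1$. There is a symmetric contact matrix of index at most $\sigma$ with the following properties.
\begin{enumerate}[label=(\roman*)]
\item If everyone uses policy $0$, the exposures of $v0$ and $v1$ are $a_v$ and $z_v$.
\item If everyone uses policy $1$, the exposure of $v1$ is $b_v$.
\end{enumerate}
For $\sigma=1$ it can be taken to be a venue matrix.
\end{lemma}
\begin{proof}
Let $D_v=b_v/(m_vg(b_v))$. Suppose first that $A>0$. For all nodes $v,v'$ define
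\[
B_{v0,v'0}=\frac{a_va_{v'}}{A},\qquad
B_{v1,v'0}=B_{v'0,v1}=\frac{z_va_{v'}}{A},\qquad
B_{v1,v'1}=\begin{cases}D_v&v=v',\\0&v\ne v'.\end{cases}
\]
The exposures in (i) solve \eqref{eq:final}, because $\sum_{v'}a_{v'}m_{v'}g(a_{v'})=A$. In (ii) the equations of the occupied groups read $b_v=D_vm_vg(b_v)$, which hold, and the other equations merely define the exposures of the empty groups. Lemma \ref{lem:final} therefore gives (i) and (ii).

To bound the index, let $P$ be obtained from $B$ by dividing the entries between $0$-groups and $1$-groups by $\sigma$. Put
\[
\mu_v=\sqrt{\frac{m_vQ(z_v,b_v)}{\sigma^2A}},\qquad
s(u)=\frac1{\sqrt A}\sum_va_vu_{v0},\qquad q_v(u)=\sqrt{D_v}\,u_{v1}.
\]
By hypothesis $\sum_v\mu_v^2\le1$. Also $\mu_v\sqrt{D_v}=z_v/(\sigma\sqrt A)$. This includes the case $b_v=0$, in which the hypothesis forces $z_v=0$. Hence
\[
u^TPu=s^2+2s\sum_v\mu_vq_v+\sum_vq_v^2
=\sum_v(\mu_vs+q_v)^2+\Big(1-\sum_v\mu_v^2\Big)s^2 .
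\]
This is a sum of squares of linear forms with non-negative coefficients, so $P$ is a venue matrix. Since $P\le B\le\sigma P$, Lemma \ref{lem:index} applies.

If $A=0$, all $a_v$ and $z_v$ vanish. It then suffices to keep only the diagonal entries $D_v$.
\end{proof}

\subsection{The Characterization}

For $t,\ell\ge0$ define
\[
\Phi(t,\ell)=\min_{0\le b\le\ell}Q\big((t-\ell+b)_+,\,b\big),
\]
where $z_+=\max(z,0)$. If $t\le\ell$, the minimum is $0$, at $b=0$. If $t>\ell>0$, it is finite and attained, because the expression tends to $\infty$ as $b\to0$. If $t>\ell=0$, it is $\infty$. Our examples will need only
\begin{equation}\label{eq:easy}
\Phi(t,t)=0,\qquad\Phi(t,\ell)\le Q(t,\ell).
\end{equation}

\begin{theorem}\label{thm:main}
Fix $0<\epsilon<1$ and $1\le\sigma<\infty$. A finitely supported probability distribution on $[0,\infty)^2$ is the law of $(T,\Lambda)$, for some equilibrium and some plan in a game of index at most $\sigma$, if and only if
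\begin{equation}\label{eq:main}
\E\,\Phi(T,\Lambda)\;\le\;\sigma^2\,\E\,[\,T\,g(T)\,].
\end{equation}
The game can be chosen with one node per atom, two policies per node, and a symmetric contact matrix, which is a venue matrix if $\sigma=1$. If $T$ is constant, the nodes can be merged into one.
\end{theorem}
\begin{proof}
Let $\phi$ be an equilibrium and $\psi$ a plan. An occupied group at node $v$ has $x_i(\phi)\le t_v$, since its cost is non-negative. No player gains by switching alone to her planned policy. With Theorem \ref{thm:exposure}, these facts give
\begin{equation}\label{eq:basic}
\E\,Q(Z,Y)\le\sigma^2\,\E[Tg(T)],\qquad T\le C+Z .
\end{equation}
The second inequality shows that $Z\ge(T-\Lambda+Y)_+$. Since $0\le Y\le\Lambda$, we get $\Phi(T,\Lambda)\le Q(Z,Y)$, and \eqref{eq:main} follows.

Conversely, let the distribution have atoms $(t_v,\ell_v)$ of mass $m_v$ and satisfy \eqref{eq:main}. Let $b_v$ attain the minimum in $\Phi(t_v,\ell_v)$, and set
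\[
a_v=t_v,\qquad z_v=(t_v-\ell_v+b_v)_+,\qquad c_{v0}=0,\qquad c_{v1}=\ell_v-b_v .
\]
Then \eqref{eq:main} is the hypothesis of Lemma \ref{lem:realize}, and we take its matrix. When everyone uses policy $0$, that policy has loss $t_v$ at node $v$, and the alternative has loss $c_{v1}+z_v\ge t_v$. So this profile is an equilibrium. When everyone uses policy $1$, the loss at node $v$ is $c_{v1}+b_v=\ell_v$.

If all $t_v$ are equal, the first profile remains an equilibrium when every player may choose any group. This gives a game with one node.
\end{proof}

An inequality between population averages has the form $\E f(T,\Lambda)\le0$. For example, $f(t,\ell)=t-\frac43(\ell+1)$ expresses $L\le\frac43(L^*+1)$. Write
\[
H(t,\ell)=\Phi(t,\ell)-\sigma^2\,t\,g(t).
\]

\begin{theorem}\label{thm:dual}
Fix $\epsilon$ and $\sigma$ as above, and let $f:[0,\infty)^2\to\mathbb R$. The following are equivalent.
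\begin{enumerate}[label=(\alph*)]
\item $\E f(T,\Lambda)\le0$ for all equilibria and plans in all games of index at most $\sigma$.
\item The same holds in those games that have at most two nodes and two policies per node.
\item There is $\nu\ge0$ such that $f\le\nu H$ wherever $H$ is finite.
\end{enumerate}
\end{theorem}
\begin{proof}
By Theorem \ref{thm:main}, (c) implies (a). Clearly (a) implies (b).

Assume (b). By Theorem \ref{thm:main}, a point mass at a point with $H\le0$ is realized, so $f\le0$ there. Points with $H<0$ exist, for instance $(1,1)$. Let $\nu\ge0$ be the infimum of $f/H$ over these points. Then $f\le\nu H$ wherever $H\le0$.

Now let $\xi,\xi'$ be points with $0<H(\xi)<\infty$ and $H(\xi')<0$. The mixture of them with $\E H=0$ is realized with two nodes. For this mixture, $\E f\le0$ says that $f(\xi)/H(\xi)\le f(\xi')/H(\xi')$. Taking the infimum over $\xi'$ gives $f(\xi)\le\nu H(\xi)$.
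\end{proof}

The applications use the following elementary estimates, proved in the appendix.

\begin{lemma}\label{lem:elem}
For all $t,b,z,r\ge0$:
\begin{enumerate}[label=(\roman*)]
\item $g_0(t)\ge t/(1+t)$ and $t-g_0(t)\ge t^2/(2+t)$;
\item $Q(z,b)\ge e^{-b}z^2$;
\item $Q(z,b)\ge2rz-r^2(1+b)$;
\item $Q(z,b)\ge g(t)\,\big[\,2rz-r^2(b+g_0(t))\,\big]$.
\end{enumerate}
\end{lemma}

\section{Interacting Policy Sets in One Population}

In this section there is one node and $B\ne0$ is PSD. The equilibrium loss is a constant $t$. Let $R_0=\max_{i,j}B_{ij}$, which agrees with \cite{ZK} in the uniform case.

\subsection{Price of Anarchy for Total Utility}

We first remove the rank-one assumption from the bound of order $e^{R_0}/R_0$.

\begin{theorem}\label{thm:util}
For one population with PSD contacts, the total utility of any plan is at most $e^{R_0}/R_0+e/2$ times that of any equilibrium.
\end{theorem}
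\begin{proof}
The ratio equals $\E e^{d(t-\Lambda)}\le(\E e^{t-\Lambda})^d$. The claimed bound exceeds $1$, so we may take $d=1$. If $t\le1$, the ratio is at most $e\le e^{R_0}/R_0$. Assume $t>1$.

The function $(e^z-e/2)/z^2$ is non-decreasing for $z>0$, since its derivative has the sign of $(z-2)e^z+e\ge0$. Hence $e^z\le e/2+e^tz^2/t^2$ for $0\le z\le t$. By \eqref{eq:basic}, $t-\Lambda\le\min(Z,t)-Y$. Lemma \ref{lem:elem}(ii) and \eqref{eq:basic} now give
\[
\E e^{t-\Lambda}\le\frac e2+\frac{e^t}{t^2}\,\E[e^{-Y}Z^2]\le\frac e2+\frac{e^tg(t)}{t}.
\]
At the equilibrium, a policy of cost $0$ has exposure at least $t$. By \eqref{eq:final} its exposure is at most $R_0g(t)$. So $r=t/g(t)$ satisfies $1<t\le r\le R_0$, and $e^tg(t)/t\le e^r/r\le e^{R_0}/R_0$.
\end{proof}

\subsection{A Bicriteria Bound}

The next two theorems have the same extremal example.

\begin{lemma}\label{lem:example}
Let $t>0$ and $k\ge1$, and let $\epsilon$ be small enough that $r=t/g(t)>1$. Take two policies with $B=r\kappa\kappa^T$, where $\kappa=(1,(kr)^{-1/2})^T$. If everyone uses the first policy, the two exposures are $t$ and $\sqrt{tg(t)/k}$. If everyone uses the second policy and the contact matrix is $kB$, its exposure $b_\epsilon$ tends to $0$ with $\epsilon$.
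\end{lemma}
\begin{proof}
The first claim follows by substitution in \eqref{eq:final}. For the second, \eqref{eq:final} reads $b_\epsilon=g(b_\epsilon)$. By Lemma \ref{lem:elem}(i), $b_\epsilon^2/(2+b_\epsilon)\le b_\epsilon-g_0(b_\epsilon)\le\epsilon$.
\end{proof}

Let $L_k^*$ be the optimal mean loss when $B$ is replaced by $kB$. By \eqref{eq:final}, $kL^*_k$ is also the optimal total loss of a population of mass $k$ with the original matrix.

\begin{theorem}\label{thm:bicriteria}
For one population with PSD contacts and every $k>1$, each equilibrium satisfies
\[
L(\phi)\le\frac{\sqrt k}{\sqrt k-1}\,L_k^* .
\]
No smaller factor is valid for all $\epsilon$. In particular, the total equilibrium loss is at most the optimal total loss of a population $(3+\sqrt5)/2$ times as large.
\end{theorem}
\begin{proof}
Let $\psi$ be a plan. Define $C$ and $Z$ as in \eqref{eq:variables}, but let $Y=x_i(k\psi)$. Put $r=k^{-1/2}$. Theorem \ref{thm:exposure}, applied to $\phi$ and $k\psi$, gives $\E Q(Z,Y)\le r^2tg(t)$. Apply Lemma \ref{lem:elem}(iv) and divide by $g(t)$. Since $Z\ge t-C$, $g_0(t)\le t$ and $r^2\le2r$,
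\[
r^2t\;\ge\;2r(t-\E C)-r^2(\E Y+t)\;\ge\;(2r-r^2)t-2r\,\E[C+Y].
\]
Thus $(1-r)t\le\E[C+Y]$, which is the bound.

For tightness, use Lemma \ref{lem:example} with costs $0$ and $t-\sqrt{tg(t)/k}$. Universal use of the first policy is an equilibrium of loss $t$, and
\[
L_k^*/t\le1-\sqrt{g(t)/(kt)}+b_\epsilon/t .
\]
Letting $\epsilon\to0$ and then $t\to0$, the right side tends to $1-r$. Finally, $\sqrt k/(\sqrt k-1)=k$ when $k=(3+\sqrt5)/2$.
\end{proof}

\subsection{Price of Anarchy for Additive Costs}

Theorem \ref{thm:exposure} does not involve preferences, so it also applies to the costs used in vaccination games. In this subsection only, a player minimizes $c_i+g_0(x_i)$. This is the cost of her precaution plus the probability that she is infected by a contact, given that she starts susceptible. As before, $\min_ic_i=0$, so the equilibrium cost is less than $1$.

\begin{theorem}\label{thm:additive}
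Consider one population with PSD contacts and additive costs. If some equilibrium has cost $\tau=1-e^{-t}>0$, then every plan has mean cost at least $e^{-\sqrt{tg(t)}}-e^{-t}$. For fixed $\tau$, the supremum over such games of the ratio of $\tau$ to the optimal cost tends, as $\epsilon\to0$, to
\[
\frac{\tau}{e^{-\sqrt{t\tau}}-e^{-t}} .
\]
\end{theorem}
\begin{proof}
Define $C,Z,Y$ as in \eqref{eq:variables}. At the equilibrium, occupied groups have exposure at most $t$, so Theorem \ref{thm:exposure} gives $\E Q(Z,Y)\le tg(t)$. The equilibrium condition gives $C\ge\tau-g_0(Z)=e^{-Z}-e^{-t}$.

Put $\mu=e^{-Y/2}\in(0,1]$. By convexity, and since $1-\mu\le1-\mu^2=g_0(Y)$,
\[
e^{-\mu Z}\le\mu e^{-Z}+1-\mu\le e^{-Z}+g_0(Y).
\]
By Lemma \ref{lem:elem}(ii), $\E[\mu Z]\le\sqrt{\E[e^{-Y}Z^2]}\le\sqrt{tg(t)}$. Jensen's inequality now yields
\[
\E[C+g_0(Y)]\ge\E e^{-\mu Z}-e^{-t}\ge e^{-\sqrt{tg(t)}}-e^{-t}.
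\]

For tightness, use Lemma \ref{lem:example} with $k=1$, $c_1=0$ and $c_2=e^{-\sqrt{tg(t)}}-e^{-t}$. If everyone uses the first policy, both policies cost $\tau$, so this is an equilibrium. If everyone uses the second, the cost is $c_2+g_0(b_\epsilon)$. As $\epsilon\to0$ we have $b_\epsilon\to0$ and $g(t)\to\tau<t$.
\end{proof}

In the limit, the extremal game has $R_0=t/\tau$. Its ratio is therefore asymptotic to $e^{\sqrt{R_0}}$ as $\tau\to1$.

\section{Interacting Policy Sets on a Network}

We return to the losses $c_i+x_i$ and allow any number of nodes.

\subsection{Price of Anarchy for the Mean Loss}

Define
\[
\rho(\sigma)=\begin{cases}4/(4-\sigma^2)&1\le\sigma^2\le2,\\ \sigma^2&\sigma^2\ge2.\end{cases}
\]
Equilibria can be hard to compute \cite{ZK}, so we also consider repeated outbreaks. A sequence of profiles $\phi^1,\dots,\phi^N$ has \emph{regret at most} $\delta\ge0$ if, for every profile $\psi$,
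\[
\frac1N\sum_{n=1}^N\Big(L(\phi^n)-\sum_i\psi_i\ell_i(\phi^n)\Big)\le\delta .
\]
An equilibrium is such a sequence with $N=1$ and $\delta=0$.

\begin{theorem}\label{thm:ratio}
In a game of index at most $\sigma<\infty$, every equilibrium satisfies
\[
L(\phi)\le\rho(\sigma)\,(L^*+1).
\]
A sequence with regret at most $\delta$ has average mean loss at most $\rho(\sigma)(L^*+1+\delta)$. For every $\sigma\ge1$ and every $\epsilon$, there are one-node games of index at most $\sigma$ with equilibria for which $L(\phi)\to\infty$ and $L(\phi)/(L^*+1)\to\rho(\sigma)$.
\end{theorem}
\begin{proof}
Let $\phi,\psi$ be any profiles, with exposures $x$ and $b$, and let $\lambda=\max(1,\sigma^2/2)$. Lemma \ref{lem:elem}(iii) with $r=2\lambda$ gives
\[
x_i\le\lambda(1+b_i)+Q(x_i,b_i)/(4\lambda).
\]
Add $c_i$ and average with the weights $\psi_i$. By Theorem \ref{thm:exposure} and $g\le1$,
\[
\sum_i\psi_i\ell_i(\phi)\le\lambda\,(L(\psi)+1)+\frac{\sigma^2}{4\lambda}\,L(\phi).
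\]
Averaging over the sequence shows that its average mean loss $\overline L$ satisfies
\[
\Big(1-\frac{\sigma^2}{4\lambda}\Big)\overline L\le\lambda(L^*+1)+\delta .
\]
Since $\lambda\ge1$ and $\lambda/(1-\sigma^2/(4\lambda))=\rho(\sigma)$, both upper bounds follow.

For tightness, put $q=\min(1,\sigma^2/2)$ and $b=qt/(\sigma^2g(t))$. Let $T=t$ be constant. Let $\Lambda=b$ with probability $q$, and $\Lambda=t$ otherwise. By \eqref{eq:easy}, $\E\Phi(T,\Lambda)\le qt^2/b=\sigma^2tg(t)$, so Theorem \ref{thm:main} realizes this law with one node. As $t\to\infty$,
\[
\frac{\E\Lambda}{t}\to1-q+\frac{q^2}{\sigma^2}=\frac1{\rho(\sigma)} .
\]
Since $L^*\le\E\Lambda$, this matches the upper bound.
\end{proof}

For PSD contacts, the theorem says that $W(\phi)\ge(e^{-d}W^*)^{4/3}$, where $W^*$ is the optimal Nash social welfare. The additive constant is then nearly optimal as well. In Lemma \ref{lem:example}, take $k=1$, $t=4$ and costs $0$ and $4-2\sqrt{g(4)}$. There is an equilibrium with $L=4$, while $L^*<2.02$ for small $\epsilon$. So $L^*+1$ cannot be replaced by $L^*+0.98$.

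\subsection{Small Losses}

If the planner can come close to the ideal outcome, the additive constant dominates Theorem \ref{thm:ratio}. With PSD contacts, selfish players then come close to the ideal too, at a slower rate.

\begin{theorem}\label{thm:cube}
With PSD contacts, the mean loss $L$ of every equilibrium satisfies
\[
\frac{L^3}{(1+L)(2+L)}\le2L^* .
\]
Hence $L\le(1+o(1))(4L^*)^{1/3}$ as $L^*\to0$, uniformly over such games and over $\epsilon$. There is a sequence of two-node venue games, with $\epsilon\to0$ and $L^*\to0$, that have equilibria with $L>0$ and $L\ge(1-o(1))(2L^*)^{1/3}$.
\end{theorem}
\begin{proof}
Lemma \ref{lem:elem}(iv) with $r=1$ and $t=T$, together with $Z\ge T-C$, gives
\[
Q(Z,Y)\ge g(T)\,\big[\,2T-2C-Y-g_0(T)\,\big].
\]
Take expectations and use \eqref{eq:basic}:
\[
\E\big[g(T)(T-g_0(T))\big]\le\E\big[g(T)(2C+Y)\big]\le2\,\E\Lambda .
\]
By Lemma \ref{lem:elem}(i) and $g\ge g_0$, the left side is at least $\E G(T)$, where
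\[
G(t)=\frac{t^3}{(1+t)(2+t)}=t-3-\frac1{1+t}+\frac8{2+t}.
\]
We have $G''(t)=16/(2+t)^3-2/(1+t)^3\ge0$. Jensen's inequality gives $G(L)\le2\,\E\Lambda$ for every plan. The asymptotic form follows because $G$ is increasing and $G(t)\sim t^3/2$ as $t\to0$.

For the lower bound, let $s\to0$ and put
\[
\epsilon=s^8,\qquad M=1/s,\qquad\eta=\frac{s^3/2+s^6}{Mg(M)} .
\]
Let $(T,\Lambda)=(M,M)$ with probability $\eta$, and $(T,\Lambda)=(s,s^4)$ otherwise. Since $g(s^4)\le\epsilon+s^4$, \eqref{eq:easy} gives $\Phi(s,s^4)\le s^2+s^6$. Also $sg(s)\ge s^2-s^3/2$. Thus, with $\sigma=1$,
\[
H(s,s^4)\le s^3/2+s^6,\qquad H(M,M)=-Mg(M).
\]
So $\E H\le0$, and Theorem \ref{thm:main} realizes the law. In that game $L\ge s$, whereas $L^*\le s^4+\eta M=(1+o(1))s^3/2$.
\end{proof}

In this example, a very small and highly exposed group sustains an outbreak in a large population that is near the epidemic threshold. The planner isolates the small group.

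\subsection{Limits of the Guarantees}

We finish by showing why Theorem \ref{thm:ratio} has the form it does. The first result concerns the network. Given a non-negative matrix $\alpha$, an \emph{isolation game on} $\alpha$ gives every node an active policy of cost $0$ and an isolation policy with no contacts. The contact matrix between the active groups is $\lambda\alpha$. The masses, the isolation costs and $\lambda>0$ are arbitrary.

\begin{theorem}\label{thm:psd}
Fix $\epsilon$, and let $\alpha$ be a non-negative matrix with positive diagonal. Then $L(\phi)-\frac43L^*$ is bounded above, over all equilibria of all isolation games on $\alpha$, if and only if $\alpha$ is symmetric and positive semidefinite.
\end{theorem}
\begin{proof}
If $\alpha$ is PSD, apply Theorem \ref{thm:ratio}.

For the converse, fix a mass vector $m$, and let $t_v$ be the exposure at node $v$ when everyone is active. Let isolation at $v$ cost $t_v$, so that this profile $\phi$ is an equilibrium. Now let $\lambda\to\infty$. Every $t_v\ge\lambda\alpha_{vv}m_v\epsilon$ tends to infinity, so \eqref{eq:final} gives $t_v/\lambda\to(\alpha m)_v$. Hence $L(\phi)/\lambda\to m^T\alpha m$.

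Consider the plan with active masses $u=m/2+\xi$, where $|\xi_v|\le m_v/2$. Its active exposures are at most $\lambda\alpha u$. Therefore
\[
\limsup_{\lambda\to\infty}\frac{L^*}{\lambda}\le(m-u)^T\alpha m+u^T\alpha u
=\frac34\,m^T\alpha m+\frac12\,\xi^T(\alpha^T-\alpha)m+\xi^T\alpha\xi .
\]
If $\alpha$ is not symmetric, choose $m$ with $(\alpha^T-\alpha)m\ne0$, and let $\xi$ be a small negative multiple of this vector. If $\alpha$ is symmetric but not PSD, choose a small $\xi$ with $\xi^T\alpha\xi<0$. In both cases the right side is less than $\frac34m^T\alpha m$, so $L(\phi)-\frac43L^*\to\infty$.
\end{proof}

The second result concerns the objective. Averaging the logarithm of utility gives full weight to very large losses, and this is necessary.

\begin{theorem}\label{thm:log}
Fix $\epsilon$. Let $F:[0,\infty)\to[0,\infty)$ be continuous, with $F(0)=0$ and $F(t)/t\to0$ as $t\to\infty$. For all $t,\delta>0$ there is a two-node venue game with an equilibrium in which every player loses at least $t$, and a plan with $\E F(\Lambda)\le\delta$.
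\end{theorem}
\begin{proof}
Choose $b>0$ with $F(b)\le\delta/2$. For $M>t$ put $\eta=Q(t,b)/(Mg(M))$. Take $M$ so large that $\eta<1$ and $\eta F(M)\le\delta/2$. Let $(T,\Lambda)=(M,M)$ with probability $\eta$, and $(T,\Lambda)=(t,b)$ otherwise. By \eqref{eq:easy},
\[
\E\Phi(T,\Lambda)\le Q(t,b)=\eta Mg(M)\le\E[Tg(T)].
\]
Theorem \ref{thm:main} with $\sigma=1$ supplies the game.
\end{proof}

Take $F(t)=1-e^{-dt}$. The planner's mean relative utility is then arbitrarily close to $1$, while every player's relative utility at equilibrium is arbitrarily close to $0$. So on networks, a guarantee for mean relative utility must depend on a further parameter such as $R_0$. For the geometric mean, Theorem \ref{thm:ratio} needs only the mixing index.

\appendix
\section{Proofs}

\begin{proof}[Proof of {\bf Lemma \ref{lem:final}}]
The monotone functions $S_j$ and $R_j$ converge, so $I_j=\phi_j-S_j-R_j$ converges. Its limit is $0$, because $\gamma\int_0^\infty I_j=R_j(\infty)\le\phi_j$. Integrating the equation for $S_j$ gives $S_j(\infty)=(1-\epsilon)\phi_je^{-x_j}$. Hence $\gamma\int_0^\infty I_j=\phi_jg(x_j)$, and \eqref{eq:final} follows from the definition of exposure.

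Let $x$ and $x'$ be non-negative solutions. Since $g\ge\epsilon$, both are positive exactly on the set $J=\{i:(B\phi)_i>0\}$. We may assume that $J$ is non-empty. Suppose that $\lambda=\max_{i\in J}x_i/x_i'>1$. As $g$ is increasing and concave with $g(0)>0$,
\[
g(x_j)\le g(\lambda x_j')<\lambda g(x_j')\qquad\text{for all }j.
\]
Then \eqref{eq:final} gives $x_i<\lambda x_i'$ for all $i\in J$, a contradiction. So $x\le x'$, and by symmetry $x=x'$.
\end{proof}

\begin{proof}[Proof of {\bf Lemma \ref{lem:elem}}]
(i) The first inequality is equivalent to $e^t\ge1+t$. The second is equivalent to $(2+t)e^{-t}-2+t\ge0$. This function vanishes at $0$ and has derivative $1-(1+t)e^{-t}\ge0$.

If $b=0$, parts (ii)--(iv) follow at once from the definition of $Q$. Assume $b>0$.

(ii) We have $g(b)\ge1-e^{-b}\ge be^{-b}$.

(iii) Completing the square gives, for every $s\ge0$,
\begin{equation}\label{eq:square}
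Q(z,b)\ge2sz-s^2\,b/g(b).
\end{equation}
Take $s=r$, and note that $b/g(b)\le b/g_0(b)\le1+b$ by (i).

(iv) Take $s=rg(t)$ in \eqref{eq:square}. It remains to show that $b\,g(t)\le(b+g_0(t))\,g(b)$. Substituting $g=\epsilon+(1-\epsilon)g_0$, the right side minus the left side equals
\[
\epsilon\,g_0(t)+(1-\epsilon)\big[\,b\,g_0(b)-g_0(t)\,(b-g_0(b))\,\big].
\]
Since $g_0(t)\le1$ and $b\ge g_0(b)$, the bracket is at least $(1+b)g_0(b)-b$. This is non-negative by (i).
\end{proof}

\end{document}
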